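\documentclass[oneside,reqno]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Toeplitz and Hankel matrices with stationary entries]{Spectral distribution of Toeplitz and Hankel matrices with stationary entries and with moving averages of growing order}
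\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the limiting spectral distribution (LSD) of $n\times n$ symmetric Toeplitz and Hankel matrices with entries $Y_j/\sqrt n$. Suppose $\{Y_j\}$ is stationary and ergodic with finite variance, and its conditional expectation given the remote past has a singular spectral measure. We prove that the LSD exists almost surely and is an explicit scale mixture of the LSD for i.i.d.\ entries. The singularity assumption cannot be weakened to another condition on that spectral measure: adding a suitable zero-entropy sequence with any prescribed non-zero spectral density destroys convergence. We also treat moving averages of i.i.d.\ variables $X_k$ with mean zero and variance one whose coefficients depend on $n$, provided the increments of the entries have bounded variance. For $Y_j=\sum_{|r|\le m_n}X_{j+r}$ we find all sequences $m_n$ for which the LSD exists in probability. When $m_n\to\infty$, the limits form a one-parameter family of laws with infinite variance, with a transition at $m_n\sim n/2$ for Toeplitz matrices and at $m_n\sim n$ for Hankel matrices.
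\end{abstract}

\maketitle

\section{\large\textbf{Introduction and main results}}

For a Hermitian matrix $B$ of order $n$, the \textit{empirical spectral distribution} (ESD) $F_B$ is the probability distribution that puts mass $1/n$ at each eigenvalue of $B$. If the ESDs of a sequence of random matrices converge weakly, almost surely or in probability, the limit is called the \textit{limiting spectral distribution} (LSD).

For i.i.d.\ entries, the LSDs of Toeplitz and Hankel matrices were obtained by Bryc, Dembo and Jiang \cite{BDJ}, and in the Toeplitz case also by Hammond and Miller \cite{HM}. Sen and Vir\'ag \cite{SV} showed that the Toeplitz limit has a bounded density. A recent description of both limits through circulant type matrices is given in \cite{BV}.

The closest results for dependent entries concern fixed linear filters of an i.i.d.\ sequence $\{X_k\}$. Bose and Sen \cite{BS} treated moving averages of infinite order under summability conditions on the coefficients. Maurya \cite{Maurya} considered $Y_j=\sum_{r=-m}^mX_{j+r}$ with $m$ fixed, and wrote each limiting moment as the corresponding i.i.d.\ moment times an explicit count of lattice points. Correlation between the entries with indices $j$ and $-j$ is allowed in \cite{ABM}. For other matrices, mixtures governed by the spectral density appear in \cite{BHS} (circulant type matrices), regular stationary sequences are treated in \cite{MP} (Gram matrices with independent rows), and the singular part of the spectrum is shown to be irrelevant in \cite{CHS} (Gaussian Wigner type matrices).

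We extend the theorems of \cite{Maurya} and \cite{BS} in two directions. First, we replace the linear structure and the summability conditions by a qualitative condition, which we show to be sharp. Second, we let the range of dependence grow with $n$ at any rate. For a real sequence $x=\{x_j\}_{j\in\Z}$, our matrices are the following.

\vskip2pt
\noindent\textbf{Toeplitz matrix:} $T_n(x)=n^{-1/2}\,(x_{|a-b|})_{a,b=1}^n$.

\vskip2pt
\noindent\textbf{Hankel matrix:} $H_n(x)=n^{-1/2}\,(x_{n+1-a-b})_{a,b=1}^n$. As in \cite{Maurya}, this is the non-symmetric Toeplitz matrix $n^{-1/2}(x_{a-b})$ with its rows in reverse order.

\vskip2pt
Throughout, $A$ stands for either $T$ or $H$.

\begin{result}\label{res:BDJ}
\textbf{(Theorems 1.1, 1.2; \cite{BDJ})} Let $X=\{X_k\}$ be i.i.d.\ with mean zero and variance one. The ESD of $A_n(X)$ converges weakly in probability to the law of a symmetric, unbounded random variable $Z_A$ of variance one. This law does not depend on the law of $X_0$.
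\end{result}

The convergence in \cite{BDJ} is almost sure, with the Hankel entries indexed by $a+b-1$. We need only the form above, which does not depend on the indexing.

Let $\lambda$ be the uniform probability measure on $\TT=\R/2\pi\Z$, and let $U$ have law $\lambda$. For an integrable $f\ge0$ on $\TT$, put
\[
\cL_{A,f}=\text{the law of }\sqrt{f(U)}\,Z_A,\qquad U\text{ and }Z_A\text{ independent.}
\]

Let $\Theta$ be an invertible, ergodic, measure preserving map of a standard probability space. By a \textit{stationary sequence} we always mean $Y_j=Y_0\circ\Theta^j$ with $Y_0$ real and $\E Y_0^2<\infty$. Its spectral measure $\mu$ is defined by $\E[Y_0Y_j]=\int e^{ij\theta}\mu(d\theta)$, and densities and singularity refer to $\lambda$. Let $\cF_j=\Theta^{-j}\cF_0$ be an increasing family of $\sigma$-fields such that $Y_0$ is measurable for $\cF_\infty=\bigvee_j\cF_j$. One choice is $\cF_j=\sigma(Y_k:k\le j)$. With $\cF_{-\infty}=\bigcap_j\cF_j$, write
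\begin{equation}\label{eq:dec}
Y=R+V,\qquad V_j=\E[Y_j\mid\cF_{-\infty}].
\end{equation}
We call $R$ the \textit{regular part} and $V$ the \textit{remote part} of $Y$. The regular part always has a spectral density (see Lemma \ref{lem:clt}). We denote the L\'evy distance by $\rho$.

Our first theorem gives the LSD for stationary entries.

\begin{theorem}\label{thm:stat}
Let $Y$ be an ergodic stationary sequence with finite variance, decomposed as in \eqref{eq:dec}, and let $f$ be the spectral density of $R$.

\noindent{\rm(i)} If $G$ is a centred stationary Gaussian sequence with spectral density $f$, independent of $(Y,V)$, then $\rho(F_{A_n(Y)},F_{A_n(V+G)})\to0$ almost surely.

\noindent{\rm(ii)} If the spectral measure of $V$ is singular, in particular if $V$ is constant, then the ESD of $A_n(Y)$ converges weakly to $\cL_{A,f}$ almost surely.
\end{theorem}

The next theorem shows that (ii) can fail as soon as the spectral measure of the remote part has an absolutely continuous component, whatever that component is.

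\begin{theorem}\label{thm:sharp}
Let $Y$ be as in Theorem \ref{thm:stat}{\rm(ii)}, and let $g\ge0$ be even and integrable with $\int g\,d\lambda>0$. On an ergodic extension of the probability space there is a stationary sequence $W$ of zero entropy, independent of $\cF_\infty$ and with spectral density $g$, such that the ESD of $A_n(Y+W)$ almost surely does not converge. It does not converge in probability either.
\end{theorem}

For the filtration $\cF_j\vee\sigma(W)$, the sequence $Y+W$ has regular part $R$ and remote part $V+W$, and the absolutely continuous part of the spectral measure of $V+W$ has density $g$.

We turn to filters that change with $n$. Let $\{X_k\}$ be i.i.d.\ with mean zero and variance one. For real sequences $c^{(n)}\in\ell^2(\Z)$, put
\begin{equation}\label{eq:MA}
Y^{(n)}_j=\sum_rc^{(n)}_rX_{j+r},\qquad f_n(\theta)=\Big|\sum_rc^{(n)}_re^{ir\theta}\Big|^2,\qquad M_n(dx)=f_n\Big(U+\frac xn\Big)\frac{dx}{2\pi}.
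\end{equation}
The random measure $M_n$ on $\R$ is the spectral measure seen at scale $1/n$ around a random frequency. Convergence in distribution is written $\Rightarrow$; for random measures it refers to the vague topology.

\begin{theorem}\label{thm:MA}
In \eqref{eq:MA}, assume $\sup_n\sum_r(c^{(n)}_r-c^{(n)}_{r+1})^2<\infty$. Then $\{M_n\}$ is tight. If $M_n\Rightarrow M$ along a subsequence, then along it the ESD of $A_n(Y^{(n)})$ converges weakly in probability to a non-random distribution $\cL_A[M]$, which depends only on $A$ and the law of $M$. If $M(dx)=s^2dx/2\pi$ for a random variable $s\ge0$, then $\cL_A[M]$ is the law of $sZ_A$, with independent factors.
\end{theorem}

This covers the model of \cite{Maurya} for every choice of the window. Put $\tau_T=1$ and $\tau_H=2$.

\begin{theorem}\label{thm:window}
Let $Y_j^{(n)}=\sum_{r=-m_n}^{m_n}X_{j+r}$, with $\{X_k\}$ as above. The ESD of $A_n(Y^{(n)})$ converges weakly in probability if and only if either $m_n$ is eventually constant, or
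\[
m_n\to\infty\quad\text{and}\quad\min(2m_n/n,\tau_A)\to\tau\ \text{ for some }\tau\in[0,\tau_A].
\]
In the second case the LSD is the law of
\begin{equation}\label{eq:winlaw}
\frac{Z_{A,\tau}}{2|\sin(U/2)|}.
\end{equation}
Here $Z_{A,\tau}$ is independent of $U$, and its law is the LSD for the entries $X_j-X_{j+L_n}$, where $L_n\to\infty$ and $L_n/n\to\tau$. We have $Z_{A,0}\overset{d}{=}2|\sin(U/2)|Z_A$ and $Z_{A,\tau_A}\overset{d}{=}\sqrt2Z_A$. The laws \eqref{eq:winlaw}, $0\le\tau\le\tau_A$, are pairwise distinct and have infinite variance.
\end{theorem}

Thus the right scaling remains $\sqrt n$, although the entries have variance $2m_n+1\to\infty$. The last theorem lists properties of the limits in Theorem \ref{thm:stat}.

\begin{theorem}\label{thm:prop}
Let $f\ge0$ be integrable. The distribution $\cL_{A,f}$ is symmetric, its $2p$-th moment is $\E[Z_A^{2p}]\int f^pd\lambda\le\infty$, and it determines the law of $f(U)$. Its support is unbounded unless $f=0$ a.e. The distribution $\cL_{T,f}$ has mass $\lambda(f=0)$ at the origin and is absolutely continuous elsewhere.
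\end{theorem}

\begin{remark}
\noindent(i) For a fixed window, $f=|\sum_{|r|\le m}e^{ir\theta}|^2$, and $\int f^pd\lambda$ counts the vectors in $\{-m,\dots,m\}^{2p}$ with sum zero. Hence Theorems \ref{thm:stat} and \ref{thm:prop} contain the main results of \cite{Maurya}.

\noindent(ii) The remote part is constant, for the natural filtration, in each of these cases: square integrable functions of a two-sided i.i.d.\ sequence, which include linear processes with long memory; ergodic martingale differences; and strongly mixing sequences, with no condition on the rate. Theorem \ref{thm:stat}(ii) also covers every ergodic Gaussian sequence, since such a sequence is in law a linear process plus an independent sequence with singular spectral measure.

\noindent(iii) Theorem \ref{thm:sharp} says that no weaker hypothesis on the spectral measures of $R$ and $V$ guarantees an LSD. It does not say that singularity is necessary for each individual sequence.
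\end{remark}

The limits above may have infinite moments, so we do not apply the moment method to the matrices themselves. We show instead that the ESD is determined by the Fourier transform of the entries near a random frequency. This uses the projected circulant representation of Sen and Vir\'ag \cite{SV} and a band approximation of the projection, as in Biswas and Sen \cite{BiS}. We add a random rotation of the frequency grid and a passage to increments. The limit theorem needed for the Fourier transform is of Salem--Zygmund type \cite{SZ}; see \cite{APP} for dependent Gaussian coefficients. Our proof of it combines the martingale approximation of Peligrad and Wu \cite{PW} with the product of McLeish \cite{McL}. Related central limit theorems at a fixed frequency are in \cite{CC,Bj}.

Section \ref{sec:pre} contains the reduction to Fourier transforms. Theorems \ref{thm:stat} and \ref{thm:sharp} are proved in Section \ref{sec:stat}. Section \ref{sec:MA} contains the proof of Theorem \ref{thm:MA} and identifies the limits in Theorem \ref{thm:window}. In Section \ref{sec:prop} we compute the moments that distinguish these limits, and prove Theorem \ref{thm:prop}.

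\section{\large\textbf{Preliminaries}}\label{sec:pre}

The letter $C$ denotes constants that do not depend on $n$. We write $\|\cdot\|_p$ for the norm of $L^p(\lambda)$, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert--Schmidt norms. For $\theta\in\TT$, $|\theta|$ is the distance from $\theta$ to $0$. We use two standard inequalities.

\begin{result}\label{res:rank}
\textbf{(Appendix A, \cite{BaiS})} For Hermitian matrices $B,B'$ of order $n$,
\[
\sup_x|F_B(x)-F_{B'}(x)|\le\frac1n\rank(B-B'),\qquad W_2(F_B,F_{B'})^2\le\frac1n\|B-B'\|_{\rm HS}^2,
\]
where $W_2$ is the quadratic Wasserstein distance.
\end{result}

A \textit{test function} is a function $\phi:\R\to\CC$ of bounded variation that vanishes outside $[-1,1]$. Put $\|\phi\|^2=\int|\phi(t)|^2dt$ and $\hat\phi(x)=\int\phi(t)e^{-itx}dt$. For a real sequence $x$, let
\[
S_n^x(\theta,\phi)=\frac1{\sqrt n}\sum_j\phi(j/n)\,x_je^{ij\theta},\qquad\kappa_n(\theta)=\frac1{\sqrt n}\sum_j\phi(j/n)e^{ij\theta}.
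\]
Summation by parts gives, for $n\ge2$,
\begin{equation}\label{eq:kernel}
|\kappa_n(\theta)|\le Cn^{-1/2}\min(n,|\theta|^{-1}),\qquad\|\kappa_n\|_1\le Cn^{-1/2}\log n.
\end{equation}

\begin{definition}
Let $I_T=(0,1)$, $I_H=(-1,1)$, and $\phi_l(t)=e^{i\pi lt}\one_{I_A}(t)$ for $l\in\Z$. Put $\eta(\theta)=(1-e^{i\theta})^{-1}$ and $\nabla x_j=x_j-x_{j-1}$. The \textit{local transform} of $x$ is
\[
\zeta_n^x=\big(\eta(U)\,S_n^{\nabla x}(U,\phi_l)\big)_{l\in\Z}.
\]
We regard it as a random element of $\CC^\Z$, with the product topology, in which only $U$ is random. Its characteristic function is given by the values of
\[
\chi_n^x(\phi)=\int\exp\big(i\re[\eta(\theta)S_n^{\nabla x}(\theta,\phi)]\big)\,\lambda(d\theta)
\]
at the finite sums $\phi=\sum_lt_l\phi_l$, $t_l\in\CC$.
\end{definition}

The following lemma lets us recover the eigenvalue distribution of a Hankel matrix from its singular values.

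\begin{lemma}\label{lem:sym}
For any real Hankel matrices $H_n$ of order $n$ and any $z$ with $\im z>0$,
\[
n^{-1}\Tr\big[(H_n-z)^{-1}-(-H_n-z)^{-1}\big]\to0.
\]
\end{lemma}

\begin{proof}
Let $P$ be the cyclic shift, $B=i(P-P^*)$ and $G_\pm=(\pm H_n-z)^{-1}$. Each of $H_nP-P^*H_n$ and $PH_n-H_nP^*$ vanishes outside one row and one column. Hence
\[
G_-B-BG_+=G_-(BH_n+H_nB)G_+
\]
has rank at most $4$. The left side has norm at most $4/\im z$. Multiply it by $\psi(B)$, where $\psi(t)=t^{-1}\one(|t|\ge\eps)$, and take the trace. With $\Pi=\one(|B|\ge\eps)$ we get $|\Tr\Pi(G_--G_+)|\le16/(\eps\im z)$. The eigenvalues of $B$ are $2\sin(2\pi k/n)$, so $I-\Pi$ has rank at most $C(\eps n+1)$. Since $\|G_\pm\|_{\rm op}\le1/\im z$, the claim follows by letting $n\to\infty$ and then $\eps\to0$.
\end{proof}

All our convergence results rest on the next theorem, which concerns non-random entries.

\begin{theorem}\label{thm:red}
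Let $x^{(n)}$ be non-random real sequences such that $\zeta_n^{x^{(n)}}\Rightarrow\zeta$ along a subsequence. Then, along it, the ESD of $A_n(x^{(n)})$ converges weakly to a probability distribution $\Lambda_A(\zeta)$ that depends only on $A$ and the law of $\zeta$.

If $s\ge0$ is independent of $\zeta$ and $s\zeta$ is also a limit of this kind, then $\Lambda_A(s\zeta)$ is the law of $sZ$, where $Z$ has law $\Lambda_A(\zeta)$ and is independent of $s$.
\end{theorem}

\begin{proof}
Write $x=x^{(n)}$. For $A=T$, put $r=1$ and $\iota(z)=2\re z$. For $A=H$, put $r=2$ and $\iota(z)=\left(\begin{smallmatrix}0&z\\\bar z&0\end{smallmatrix}\right)$. Let $d_n=\iota(\eta S_n^{\nabla x}(\cdot,\phi_0))$. We have $S_n^{\nabla x}(\theta+\pi l/n,\phi_0)=S_n^{\nabla x}(\theta,\phi_l)$, and $\eta(U+\pi l/n)/\eta(U)\to1$ for each $l$. Therefore
\begin{equation}\label{eq:xi}
\big(d_n(U+\pi l/n)\big)_{l\in\Z}\Rightarrow\xi:=(\iota(\zeta_l))_{l\in\Z}.
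\end{equation}
For a function $d$ on $\TT$ with Hermitian $r\times r$ values and $u\in\TT$, let $C_n[d,u]$ be the Hermitian matrix of order $rn$ with blocks
\[
C_n[d,u]_{ab}=\frac1{2n}\sum_{l=0}^{2n-1}d(u_l)e^{-i(a-b)u_l},\qquad u_l=u+\frac{\pi l}n,\quad1\le a,b\le n.
\]
Let $\nu_n[d]=\int F_{C_n[d,u]}\,\lambda(du)$.

\textit{Step 1: reduction to $\nu_n[d_n]$.} For $A=T$, let $y_j=x_{|j|}$ and $e_n=d_n$. For $A=H$, let $y_j=x_j$ and let $e_n$ be the upper right entry of $d_n$. Note that $(1-e^{i\theta})\overline{\eta(\theta)}=-e^{i\theta}$. So in both cases $(1-e^{i\theta})e_n(\theta)$ is a trigonometric polynomial of degree less than $n$, whose $j$-th coefficient is $n^{-1/2}(y_j-y_{j-1})$ for $2-n\le j\le n-1$. These coefficients are recovered exactly by averaging over the $2n$ points $u_l$. Hence, if no $u_l$ is $0$, the numbers $\tilde y_j=\frac1{2n}\sum_le_n(u_l)e^{-iju_l}$ satisfy
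\[
\tilde y_j-\tilde y_{j-1}=n^{-1/2}(y_j-y_{j-1}),\qquad2-n\le j\le n-1.
\]
Thus $(\tilde y_{a-b})$ differs from $B_n=n^{-1/2}(y_{a-b})$ by a matrix with constant entries.

For $A=T$, this says that $C_n[d_n,u]-T_n(x)$ has rank at most one. For $A=H$, after a permutation of the basis, $C_n[d_n,u]$ differs by rank at most two from $\left(\begin{smallmatrix}0&B_n\\B_n^*&0\end{smallmatrix}\right)$. The ESD of the last matrix is $\frac12(F_{H_n(x)}+F_{-H_n(x)})$, because $B_n$ and $H_n(x)$ have the same singular values. By Result \ref{res:rank} and Lemma \ref{lem:sym}, if $\nu_n[d_n]$ converges weakly to a probability distribution, then $F_{A_n(x)}$ converges to the same one.

\textit{Step 2: truncated symbols.} Fix $K>0$, let $t_K(B)=B\min(1,K/\|B\|_{\rm op})$, and put $d=t_K\circ d_n$. We have $C_n[d,u]=\mathcal VD_u\mathcal V^*$, where $D_u$ is block diagonal with blocks $d(u_l)$, and $\mathcal V$ has blocks $(2n)^{-1/2}e^{-iau_l}I_r$. Since $\mathcal V\mathcal V^*=I$, the measure $\nu_n[d]$ is supported in $[-K,K]$.

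For a bounded $2$-periodic function $q$, define a matrix $Q_n[q]$ of order $2rn$ and an operator $Q[q]$ on $\ell^2(\Z;\CC^r)$ by the blocks
\[
Q_n[q]_{lk}=\frac1{2n}\sum_{a=1}^{2n}q(a/n)e^{i\pi a(l-k)/n}I_r,\qquad Q[q]_{lk}=\frac12\int_0^2q(t)e^{i\pi t(l-k)}dt\;I_r.
\]
The matrix $Q_n[q]$ is block circulant, with eigenvalues $q(a/n)$, each repeated $r$ times. Let $q_\infty$ be the periodic extension of the indicator of $(0,1]$ from $(0,2]$. Then $\mathcal V^*\mathcal V=Q_n[q_\infty]$, so $\Tr C_n[d,u]^h=\Tr(Q_n[q_\infty]D_u)^h$ for $h\ge1$.

Let $q_N$ be the Fej\'er mean of $q_\infty$ of degree $N$, so that $0\le q_N\le1$. Replace the $h$ factors one at a time, using the trace norm of $Q_n[q_\infty-q_N]$. This gives
\begin{equation}\label{eq:band}
\limsup_n\sup_u\frac1{rn}\big|\Tr C_n[d,u]^h-\Tr(Q_n[q_N]D_u)^h\big|\le hK^h\int_0^2|q_\infty-q_N|\,dt.
\end{equation}
Regard a bounded sequence $\omega$ of $r\times r$ matrices as a block diagonal operator, and set
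\[
\Phi_{h,N}(\omega)=\frac2r\Tr\big[(Q[q_N]\omega)^h\big]_{00},\qquad N\le\infty.
\]
For finite $N$ this is a polynomial in finitely many coordinates of $\omega$. The matrix $Q_n[q_N]$ has cyclic band width $N$, and $\lambda$ is translation invariant. Hence for $n>hN$,
\[
\int\frac1{rn}\Tr(Q_n[q_N]D_u)^h\,\lambda(du)=\E\,\Phi_{h,N}\big((d(U+\pi l/n))_l\big).
\]
By \eqref{eq:xi} this tends to $\E\,\Phi_{h,N}(t_K\xi)$, where $t_K$ acts on each coordinate. As $N\to\infty$, the right side of \eqref{eq:band} tends to zero, and the contractions $Q[q_N]$ converge strongly to $Q[q_\infty]$. So $\nu_n[t_K\circ d_n]$ converges weakly to the distribution $\Lambda_A^K(\zeta)$ on $[-K,K]$ with moments
\begin{equation}\label{eq:momK}
\E\,\Phi_{h,\infty}(t_K\xi),\qquad h\ge1.
\end{equation}

\textit{Step 3: removing the truncation.} The matrices $C_n[d_n,u]$ and $C_n[t_K\circ d_n,u]$ differ by rank at most $r\,\#\{l:\|d_n(u_l)\|_{\rm op}>K\}$. By Result \ref{res:rank} and \eqref{eq:xi},
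\[
\limsup_n\rho\big(\nu_n[d_n],\nu_n[t_K\circ d_n]\big)\le2\,\mathrm P(\|\xi_0\|_{\rm op}\ge K).
\]
The right side tends to zero as $K\to\infty$. Since $\rho$ is complete, $\Lambda_A^K(\zeta)$ converges to a probability distribution $\Lambda_A(\zeta)$, and $\nu_n[d_n]\to\Lambda_A(\zeta)$. This proves the first assertion.

For constant $s$, the second assertion follows by considering $sx^{(n)}$. For random $s$, \eqref{eq:momK} gives $\Lambda_A^K(s\zeta)=\int\Lambda_A^K(t\zeta)\,\mathrm P(s\in dt)$, and we let $K\to\infty$.
\end{proof}

\section{\large\textbf{LSD for stationary entries}}\label{sec:stat}

We prove Theorems \ref{thm:stat} and \ref{thm:sharp} after two lemmas. A test function $\psi$ is a uniform limit of step functions. So Birkhoff's theorem gives, for integrable $\xi$,
\begin{equation}\label{eq:erg}
\frac1n\sum_j\psi(j/n)\,\xi\circ\Theta^j\to\E[\xi]\int\psi(t)\,dt\quad\text{almost surely.}
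\end{equation}

\begin{lemma}\label{lem:basic}
Let $Y,Y'$ be stationary sequences and $\phi$ a test function.

\noindent{\rm(a)} $\|S_n^Y(\cdot,\phi)\|_2^2\to\|\phi\|^2\,\E Y_0^2$ almost surely.

\noindent{\rm(b)} If $Y'_j=Y_{j+k}$ for a fixed $k$, then $\|S_n^{Y'}(\theta,\phi)-e^{-ik\theta}S_n^Y(\theta,\phi)\|_2\to0$ almost surely.

\noindent{\rm(c)} If the spectral measure of $Y$ is singular, then almost surely $S_n^Y(\cdot,\phi)\to0$ in $\lambda$-measure.

\noindent{\rm(d)} Suppose that, along a fixed subsequence, $\chi_n^Y(\psi)-\chi_n^{Y'}(\psi)\to0$ almost surely for every test function $\psi$. Then, along it, $\rho(F_{A_n(Y)},F_{A_n(Y')})\to0$ almost surely.
\end{lemma}

\begin{proof}
Part (a) follows from Parseval's identity and \eqref{eq:erg}. In (b), for large $n$ the squared norm is
\[
\frac1n\sum_j\big|\phi((j-k)/n)-\phi(j/n)\big|^2Y_j^2\le\frac Cn\max_{|j|\le2n}Y_j^2,
\]
which tends to zero by the ergodic theorem.

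For (c), let $\mu$ be the spectral measure and $\eps>0$. Choose a symmetric compact $\lambda$-null set whose complement has $\mu$-measure less than $\eps$. Take an even continuous function with values in $[0,1]$ that vanishes on this set and has $\lambda$-integral greater than $1-\eps$. A Fej\'er mean $q(\theta)=\sum_kb_ke^{-ik\theta}$ of it, of large degree, has real coefficients and satisfies
\[
0\le q\le1,\qquad\int(1-q)\,d\lambda<\eps,\qquad\int q^2d\mu<\eps.
\]
The sequence $\sum_kb_kY_{j+k}$ has second moment $\int q^2d\mu$. So (a) and (b) give $\limsup\|qS_n^Y\|_2\le\|\phi\|\sqrt\eps$. Now use $\min(1,|S_n^Y|)\le1-q+q|S_n^Y|$ and let $\eps\to0$.

For (d), fix an outcome at which (a) holds for $\nabla Y$, $\nabla Y'$ and all $\phi_l$, and the hypothesis holds for all finite sums $\sum t_l\phi_l$ with $t_l\in\mathbb Q+i\mathbb Q$. Then $\zeta_n^Y$ and $\zeta_n^{Y'}$ are tight. Along any further subsequence on which both converge, their limits have the same characteristic function. Theorem \ref{thm:red} gives the claim.
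\end{proof}

\begin{lemma}\label{lem:clt}
Let $R$ be a stationary sequence such that $R_0$ is $\cF_\infty$-measurable and $\E[R_0\mid\cF_{-\infty}]=0$. Then $R$ has a spectral density $f$. Let $\phi$ be a test function, and let $w_n(\theta)$ be random functions with $|w_n|\le1$, jointly measurable for $\cF_{-\infty}$ and the Borel sets of $\TT$. Then almost surely
\begin{equation}\label{eq:clt}
\int w_n\Big[\exp\big(i\re[\eta S_n^R(\cdot,\phi)]\big)-\exp\big(-\tfrac14|\eta|^2f\,\|\phi\|^2\big)\Big]d\lambda\to0.
\end{equation}
\end{lemma}

\begin{proof}
Replacing $\eta$ by $\eta\one(|\eta|\le K)$ changes the integral by at most $2\lambda(|\eta|>K)$. So we may treat $\eta$ as a bounded function.

\textit{Step 1: martingale approximation.} Let $\mathcal M=L^2(\cF_0)\ominus L^2(\cF_{-1})$, and define
\[
D^{(k)}=\big(\E[R_0\mid\cF_k]-\E[R_0\mid\cF_{k-1}]\big)\circ\Theta^{-k}\in\mathcal M,\qquad D_j^{(k)}=D^{(k)}\circ\Theta^j.
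\]
By martingale convergence, $R_j=\sum_kD^{(k)}_{j+k}$, and the sum is orthogonal. Put $D_j(\theta)=\sum_ke^{-ik\theta}D_j^{(k)}$. The map $R_0\mapsto D_0(\cdot)$ is a linear isometry into $L^2(\lambda\otimes\mathrm P)$. The function $f(\theta)=\E|D_0(\theta)|^2$ has Fourier coefficients $\sum_k\E[D^{(k)}D^{(k+j)}]=\E[R_0R_j]$, so it is the spectral density of $R$.

If $R'$ is another such sequence, with density $f'$, the isometry gives $\|\sqrt f-\sqrt{f'}\|_2^2\le\E(R_0-R_0')^2$. Together with Lemma \ref{lem:basic}(a), this shows that the set of $R_0$ satisfying \eqref{eq:clt} is closed in $L^2$. Bounded variables are dense in $\mathcal M$: truncate, then subtract the conditional expectation given $\cF_{-1}$. We may therefore assume that all $D^{(k)}$ are bounded and only finitely many are non-zero. By Lemma \ref{lem:basic}(b), we may then replace $\re[\eta S_n^R]$ by $\sum_{|j|\le n}z_j$, where
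\[
z_j(\theta)=n^{-1/2}\re\big[\eta(\theta)\phi(j/n)e^{ij\theta}D_j(\theta)\big],\qquad|z_j|\le Cn^{-1/2}.
\]

\textit{Step 2: McLeish's product.} We have
\[
\sum_jz_j^2=\frac{|\eta|^2}{2n}\sum_j|\phi(j/n)|^2|D_j(\theta)|^2+\re\Big[\frac{\eta^2}{2n}\sum_j\phi(j/n)^2e^{2ij\theta}D_j(\theta)^2\Big].
\]
Put $v=\frac14|\eta|^2f\|\phi\|^2$ and expand $D_j(\theta)$. By \eqref{eq:erg}, the first term almost surely tends to $2v$ uniformly in $\theta$. By Parseval's identity, the second has $L^2(\lambda)$ norm $O(n^{-1/2})$.

Let $\Gamma_j=\prod_{k=-n}^j(1+iz_k)$, with $\Gamma_{-n-1}=1$. Then $|\Gamma_j|\le C$, and
\[
\exp\Big(i\sum_jz_j\Big)=\Gamma_n\exp\Big(-\frac12\sum_jz_j^2\Big)\big(1+O(n^{-1/2})\big).
\]
It remains to show that almost surely
\[
\int w_ne^{-v}(\Gamma_n-1)\,d\lambda=\sum_{|j|\le n}\Delta_j\to0,\qquad\text{where }\Delta_j=i\int w_ne^{-v}\Gamma_{j-1}z_j\,d\lambda.
\]

\textit{Step 3: the martingale estimate.} For each $n$, the $\Delta_j$ are martingale differences for $\{\cF_j\}$. Expanding $z_j$, we get
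\[
|\Delta_j|^2\le\frac Cn\sum_\psi\sum_\pm\Big|\int\psi\,\Gamma_{j-1}e^{\pm ij\theta}d\lambda\Big|^2.
\]
Here $\psi$ runs over the finitely many functions $w_ne^{-v}\eta e^{-ik\theta}$ and $w_ne^{-v}\bar\eta e^{ik\theta}$ with $D^{(k)}\ne0$. They are bounded by $C$ and do not depend on $j$.

Split the indices $j$ into consecutive blocks of length $L=\lceil n^{1/3}\rceil$, the last one possibly shorter. In a block with first index $j_0$ we have $|\Gamma_{j-1}-\Gamma_{j_0-1}|\le CL/\sqrt n$. By Bessel's inequality, $\sum_j|\int\psi\,\Gamma_{j_0-1}e^{\pm ij\theta}d\lambda|^2\le C$. Hence we have the non-random bound
\[
\sum_j|\Delta_j|^2\le\frac Cn\cdot\frac nL\Big(1+\frac{L^3}n\Big)\le Cn^{-1/3}.
\]
Burkholder's inequality gives $\E|\sum_j\Delta_j|^8\le C\,\E(\sum_j|\Delta_j|^2)^4\le Cn^{-4/3}$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
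Apply Lemma \ref{lem:clt} to $\nabla R$, whose spectral density is $|\eta|^{-2}f$, with $w_n=\exp(i\re[\eta S_n^{\nabla V}(\cdot,\phi)])$. For every test function $\phi$ we obtain, almost surely,
\begin{equation}\label{eq:main}
\chi_n^Y(\phi)-\int\exp\big(i\re[\eta S_n^{\nabla V}(\cdot,\phi)]\big)\,e^{-f\|\phi\|^2/4}\,d\lambda\to0.
\end{equation}

(i) We may take $G_j=\sum_kb_kN_{j+k}$, where the $b_k$ are the Fourier coefficients of $\sqrt f$ and the $N_k$ are i.i.d.\ standard normal on a second factor of the probability space. The product system is ergodic. Let the $j$-th $\sigma$-field on it be generated by the whole first factor and $\{N_k:k\le j\}$. Then $V+G$ has regular part $G$ and remote part $V$. So \eqref{eq:main} also holds with $\chi_n^{V+G}$ in place of $\chi_n^Y$, and Lemma \ref{lem:basic}(d) applies.

(ii) The spectral measure of $\nabla V$ is singular. By Lemma \ref{lem:basic}(c) and \eqref{eq:main},
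\[
\chi_n^Y(\phi)\to\int e^{-f\|\phi\|^2/4}d\lambda\quad\text{almost surely.}
\]
Let $\zeta^0$ be a circularly symmetric complex Gaussian sequence with $\E[\zeta^0_l\overline{\zeta^0_k}]=\int\phi_l\overline{\phi_k}\,dt$, independent of $U$. For $\phi=\sum t_l\phi_l$, the limit above is the characteristic function of $\sqrt{f(U)}\,\zeta^0$. Using rational $t_l$ and tightness, as in Lemma \ref{lem:basic}(d), we get $\zeta_n^Y\Rightarrow\sqrt{f(U)}\,\zeta^0$ for almost every realization of $Y$. By Theorem \ref{thm:red}, the ESD converges almost surely to $\Lambda_A(\sqrt{f(U)}\,\zeta^0)$.

For i.i.d.\ standard normal entries $f=1$, so Result \ref{res:BDJ} shows that
\begin{equation}\label{eq:ident}
\Lambda_A(\zeta^0)\text{ is the law of }Z_A.
\end{equation}
The second part of Theorem \ref{thm:red} now gives $\Lambda_A(\sqrt{f(U)}\,\zeta^0)=\cL_{A,f}$.
\end{proof}

The counterexample uses the classical fact that a quadratic Weyl sum behaves differently at different lengths, according to the rational approximations of its leading coefficient.

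\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Write $e(t)=e^{2\pi it}$. For irrational $\alpha$, the skew shift $(\beta,\gamma)\mapsto(\beta+\alpha,\gamma+\beta)$ on $(\R/\Z)^2$ with Lebesgue measure is ergodic, has zero entropy, and has eigenvalues $e(k\alpha)$, $k\in\Z$. A product of two ergodic systems is ergodic if they have no common eigenvalue other than $1$. For these standard facts see \cite{Gl}. The map $\Theta$ has countably many eigenvalues, and there are uncountably many Liouville numbers. So we can fix a Liouville number $\alpha$ for which the product of $\Theta$ with the skew shift is ergodic. Let $q$ run through an infinite set of denominators of reduced fractions $p/q$ with $q\ge2$ and $|\alpha-p/q|\le q^{-5}$.

Let $b_k$ be the Fourier coefficients of $\sqrt g$, which are real, and define
\[
w_j=\sqrt2\,\re\,e\Big(\alpha\binom j2+j\beta+\gamma\Big),\qquad W_j=\sum_kb_kw_{j+k}.
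\]
The sequence $w$ is stationary and orthonormal, so $W$ has spectral density $g$. We compare the sizes $n=q^2$ and $n=q$.

\textit{The sizes $n=q^2$.} For $|j|\le n$, replacing $\alpha$ by $p/q$ changes $w_j$ by $O(1/q)$. The sequence $e(\frac pq\binom j2)$ has modulus one and period $2q$. It is therefore a combination of $2q$ exponentials whose coefficients have absolute sum at most $\sqrt{2q}$. By \eqref{eq:kernel} and Parseval's identity,
\[
\|S_n^w(\cdot,\phi)\|_1\le C\sqrt q\,\|\kappa_n\|_1+C/q\to0.
\]
Now $\nabla W$ is an $L^2$ limit of finite combinations of shifts of $w$. By Lemma \ref{lem:basic}(a) and (b), almost surely $S_n^{\nabla W}(\cdot,\phi)\to0$ in measure. Hence $\chi_n^{Y+W}(\phi)-\chi_n^Y(\phi)\to0$. By Lemma \ref{lem:basic}(d), along $n=q^2$ the ESD of $A_n(Y+W)$ converges almost surely to $\cL_{A,f}$, which has second moment $\int f\,d\lambda$.

\textit{The sizes $n=q$.} Call a sequence of matrices $B_n$ of order $n$ \textit{tame} if, for every $\eps>0$, there are $B_n'$ with $\sup_n\|B_n'\|_{\rm op}<\infty$ and $\limsup n^{-1}\|B_n-B_n'\|_{\rm HS}^2\le\eps$. Tame sequences form a vector space, closed for the seminorm $\limsup n^{-1/2}\|B_n\|_{\rm HS}$. By spectral truncation and Result \ref{res:rank}, a Hermitian sequence is tame if and only if $x^2$ is uniformly integrable under its ESDs. Also, \eqref{eq:erg} gives, for every stationary sequence $Y'$,
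\begin{equation}\label{eq:second}
n^{-1}\|A_n(Y')\|_{\rm HS}^2\to\E(Y_0')^2\quad\text{almost surely.}
\end{equation}
The ESD of $A_n(R)$ converges to $\cL_{A,f}$, and by \eqref{eq:second} its second moment converges to that of $\cL_{A,f}$. So $A_n(R)$ is almost surely tame.

Let $J$ be an interval of at most $2q$ integers, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. Then
\[
\Big\|\sum_{j\in J}e\Big(\alpha\binom j2+j\beta\Big)e^{ij\theta}\Big\|_4^4=\sum_h\Big|\sum_{j:\,j,j+h\in J}e(\alpha hj)\Big|^2\le\sum_{|h|<2q}\min\big(2q,\langle h\alpha\rangle^{-1}\big)^2\le Cq^2.
\]
The last step uses $\langle h\alpha\rangle\ge\frac12\langle hp/q\rangle$ for $|h|<2q$, and the fact that $hp$ meets each residue class modulo $q$ at most four times. Consequently, if $x$ is a shift of $w$ and $y_j$ is $x_{|j|}$ or $x_j$, then $d=n^{-1/2}\sum_{|j|<n}y_je^{ij\theta}$ satisfies $\|d\|_4\le C$ for $n=q$.

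For any function $d$, the matrix $(\int d\,e^{-i(a-b)\theta}d\lambda)_{a,b\le n}$ has operator norm at most $\|d\|_\infty$ and Hilbert--Schmidt norm at most $\sqrt n\|d\|_2$. Splitting our $d$ at $|d|=K$, with $K$ large, shows that $A_n(x)$ is tame along $n=q$. By linearity and \eqref{eq:second}, almost surely so are $A_n(W)$ and $A_n(R+W)$. Thus along $n=q$ the ESDs of $A_n(R+W)$ are tight, and all their limit points have second moment $\int(f+g)\,d\lambda$. By Lemma \ref{lem:basic}(c) and (d), the ESDs of $A_n(Y+W)$ have the same limit points.

Since $\int g\,d\lambda>0$, almost surely $\cL_{A,f}$ is the limit along $n=q^2$ and is not a limit point along $n=q$. This also rules out convergence in probability, which would give almost sure convergence to $\cL_{A,f}$ along a subsequence of the sizes $n=q$.
\end{proof}

\section{\large\textbf{LSD for moving averages of growing order}}\label{sec:MA}

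Here the entries form a triangular array, and a variance computation takes the place of the ergodic theorem.

\begin{proof}[Proof of Theorem \ref{thm:MA}]
Put $b_r=c_r^{(n)}-c_{r+1}^{(n)}$. Then $\nabla Y_j^{(n)}=\sum_rb_rX_{j+r}$ has the even spectral density $g_n=|\eta|^{-2}f_n$, and $\int g_nd\lambda=\sum_rb_r^2\le C$. We have
\begin{equation}\label{eq:Mn}
M_n(dx)=|\eta(U+x/n)|^2\,g_n(U+x/n)\,\frac{dx}{2\pi}.
\end{equation}
The first factor almost surely tends to $|\eta(U)|^2$, locally uniformly in $x$. The second has expectation at most $C$. So $M_n([-K,K])$ is tight for each $K$, which means that $\{M_n\}$ is tight \cite[Chapter 16]{Kal}.

Now let $M_n\Rightarrow M$ and fix a test function $\phi$. Write
\[
S(\theta)=S_n^{\nabla Y^{(n)}}(\theta,\phi)=\sum_ka_k(\theta)X_k,\qquad a_k(\theta)=\frac{e^{ik\theta}}{\sqrt n}\sum_r\phi\Big(\frac{k-r}n\Big)b_re^{-ir\theta},
\]
and $v_n(\theta)=\sum_k|a_k(\theta)|^2=\E|S(\theta)|^2$.

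\textit{Step 1: the coefficients are small.} Parseval's identity gives $\int v_nd\lambda\le C$ and
\[
\int\sum_k\big(|a_{k+1}|-|a_k|\big)^2d\lambda\le\frac1n\sum_rb_r^2\sum_j\Big|\phi\Big(\frac{j+1}n\Big)-\phi\Big(\frac jn\Big)\Big|^2\le\frac Cn.
\]
Since $\sup_k|a_k|^2\le\sum_k\big||a_{k+1}|^2-|a_k|^2\big|$, the Cauchy--Schwarz inequality yields $\int\sup_k|a_k|^2d\lambda\le Cn^{-1/2}$.

\textit{Step 2: covariances.} We have
\begin{align*}
\E\big[S(\theta)\overline{S(\theta')}\big]&=\int\kappa_n(\theta-\omega)\overline{\kappa_n(\theta'-\omega)}\,g_n(\omega)\,\lambda(d\omega),\\
\E\big[S(\theta)S(\theta')\big]&=\int\kappa_n(\theta-\omega)\kappa_n(\theta'+\omega)\,g_n(\omega)\,\lambda(d\omega).
\end{align*}
Both have $L^1(\lambda\otimes\lambda)$ norm at most $C\|\kappa_n\|_1^2$, which tends to zero. For every $\omega$, one of $|\theta-\omega|$ and $|\theta+\omega|$ is at least $|2\theta|/2$. So \eqref{eq:kernel} gives
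\[
|\E[S(\theta)^2]|\le Cn^{-1/2}|2\theta|^{-1}(|\kappa_n|*g_n)(\theta),
\]
which tends to zero in measure. Put $N(\theta)=\re[\eta(\theta)S(\theta)]$. It follows that, in measure,
\[
\E[N(\theta)^2]-\tfrac12|\eta(\theta)|^2v_n(\theta)\to0,\qquad\E[N(\theta)N(\theta')]\to0.
\]

\textit{Step 3: concentration.} For a real square summable sequence $u_k$ with $\sup_k|u_k|\le\delta$, comparing the factors one at a time gives
\[
\Big|\E e^{i\sum u_kX_k}-e^{-\sum u_k^2/2}\Big|\le\eps(\delta)\sum_ku_k^2,\qquad\eps(\delta)=\sup_{0<|u|\le\delta}\frac{|\E e^{iuX_0}-e^{-u^2/2}|}{u^2},
\]
and $\eps(\delta)\to0$ as $\delta\to0$. Apply this to $N(\theta)$ and to $N(\theta)-N(\theta')$. By Steps 1 and 2, both $\E e^{iN(\theta)}-e^{-|\eta(\theta)|^2v_n(\theta)/4}$ and the covariance of $e^{iN(\theta)}$ and $e^{iN(\theta')}$ tend to zero in measure. They are bounded, so integration gives
\begin{equation}\label{eq:conc}
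\E\Big|\chi_n^{Y^{(n)}}(\phi)-\int e^{-|\eta|^2v_n/4}d\lambda\Big|^2\to0.
\end{equation}

\textit{Step 4: the limiting variance.} By Step 2 and a change of variable,
\[
v_n(U)=\int_{-\pi n}^{\pi n}\frac{|\kappa_n(-x/n)|^2}n\,g_n(U+x/n)\,\frac{dx}{2\pi}.
\]
The first factor converges to $|\hat\phi(x)|^2$ locally uniformly, and it is at most $C/x^2$ by \eqref{eq:kernel}. Let $v_{n,K}(U)$ be this integral with the cutoff $\psi_K(x)=\min(1,(2-|x|/K)_+)$ inserted. Then $\E|v_n(U)-v_{n,K}(U)|\le C/K$. By \eqref{eq:Mn}, $|\eta(U)|^2v_{n,K}(U)\Rightarrow\int\psi_K|\hat\phi|^2dM$. Letting $K\to\infty$, we obtain
\[
|\eta(U)|^2v_n(U)\Rightarrow\int|\hat\phi|^2dM.
\]
The limit is finite almost surely, since the left side is tight. With \eqref{eq:conc}, this gives
\begin{equation}\label{eq:chiM}
\chi_n^{Y^{(n)}}(\phi)\to\E\exp\Big(-\frac14\int|\hat\phi|^2dM\Big)\quad\text{in probability.}
\end{equation}

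\textit{Step 5: conclusion.} Given $M$, let $\zeta^M$ be a circularly symmetric complex Gaussian sequence with covariances $\int\hat\phi_l\overline{\hat\phi_k}\,dM$. For $\phi=\sum_{|l|\le k}t_l\phi_l$, the right side of \eqref{eq:chiM} is the characteristic function of $\zeta^M$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, \eqref{eq:chiM} holds for every $k$ and Lebesgue almost every $t\in\CC^{2k+1}$. Almost everywhere convergence suffices in L\'evy's continuity theorem. So along this subsequence $\zeta_n^{Y^{(n)}}\Rightarrow\zeta^M$ for almost every realization of $X$. By Theorem \ref{thm:red}, the ESD converges in probability to $\cL_A[M]:=\Lambda_A(\zeta^M)$.

If $M(dx)=s^2dx/2\pi$, then $\zeta^M\overset d=s\zeta^0$ by Plancherel's identity. The last assertion follows from Theorem \ref{thm:red} and \eqref{eq:ident}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}: the limits]
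Put $L=2m_n+1$. Consider a subsequence along which $L\to\infty$ and $L/n\to\tau\in[0,\infty]$. Theorem \ref{thm:MA} applies both to $X_j-X_{j+L}$ and to $Y_j^{(n)}$. Their spectral densities are $2-2\cos L\theta$ and $|\eta(\theta)|^2(2-2\cos L\theta)$.

Since $L\to\infty$, we have $(U,LU)\Rightarrow(U,U')$ in $\TT^2$, where $U'$ is an independent copy of $U$. Hence the two sequences of random measures converge to $M^\tau$ and $|\eta(U)|^2M^\tau$ respectively, where
\[
M^\tau(dx)=\big(2-2\cos(U'+\tau x)\big)\frac{dx}{2\pi}\quad(\tau<\infty),\qquad M^\infty(dx)=2\,\frac{dx}{2\pi}.
\]
For $\tau=\infty$ we have used the Riemann--Lebesgue lemma. Let $Z_{A,\tau}$ have law $\cL_A[M^\tau]$. The Gaussian mixture attached to $|\eta(U)|^2M^\tau$ is $|\eta(U)|\,\zeta^{M^\tau}$, with independent factors, and $|\eta(U)|^{-1}=2|\sin(U/2)|$. By Theorem \ref{thm:red}, the limit of the ESD of $A_n(Y^{(n)})$ along our subsequence is the law of \eqref{eq:winlaw}.

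The measure $M^0$ is $4\sin^2(U'/2)\,dx/2\pi$, which identifies $Z_{A,0}$. The interval $I_A$ has length $\tau_A$. So if $\phi$ vanishes outside $I_A$ and $\tau_A\le\tau<\infty$, then
\[
\int|\hat\phi(x)|^2e^{i\tau x}\frac{dx}{2\pi}=\int\phi(t+\tau)\overline{\phi(t)}\,dt=0.
\]
Thus $\zeta^{M^\tau}\overset d=\sqrt2\zeta^0$ and $Z_{A,\tau}\overset d=\sqrt2Z_A$ for all $\tau\in[\tau_A,\infty]$. The limit therefore depends only on $\min(\tau,\tau_A)$. Passing to subsequences, we conclude that the second condition of Theorem \ref{thm:window} is sufficient. The first is sufficient by Theorem \ref{thm:stat}. The remaining assertions are proved in the next section.
\end{proof}

\section{\large\textbf{Properties of LSDs and moments of $Z_{T,\tau}$, $Z_{H,\tau}$}}\label{sec:prop}

We begin with one moment of each $Z_{A,\tau}$.

\begin{lemma}\label{lem:mom}
Let $\Delta(t)=(1-|t|)_+$ and $0\le\tau\le\tau_A$. All moments of $Z_{A,\tau}$ are finite, and
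\begin{align*}
\E Z_{T,\tau}^4&=\tfrac83\big(4+2\Delta(\tau)^3\big),\\
\E Z_{H,\tau}^6&=44+48\Delta(\tau)+12\Delta(\tau)^2+12J(\tau),\qquad J(\tau)=\int\Delta(t)^2\Delta(t-\tau)\,dt.
\end{align*}
These functions are strictly decreasing on $[0,1]$ and $[0,2]$ respectively.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:MA} we may take $X$ Gaussian. The entries $X_j-X_{j+L}$ have covariance function $c(k)=2\one(k=0)-\one(|k|=L)$, where $L\to\infty$ and $L/n\to\tau$. Expand $\E\Tr A_n^{2p}$ by Wick's formula. In each pair, the index of one entry determines that of the other up to boundedly many choices. So there are $O(n^{p+1})$ non-zero terms, and $n^{-1}\E\Tr A_n^{2p}$ is bounded for every $p$. The expected ESD converges weakly to the law of $Z_{A,\tau}$, so its moments converge as well.

\vskip2pt
\noindent\textbf{Fourth moment of $Z_{T,\tau}$:} Let $D(j)$ be the diameter of the closed walk with steps $j_1,\dots,j_4$. Then
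\[
\frac1n\E\Tr T_n^4=\frac1{n^3}\sum_{j_1+\dots+j_4=0}(n-D(j))_+\sum_\pi\prod_{\{k,l\}\in\pi}c(|j_k|-|j_l|),
\]
where $\pi$ runs over the three pairings. If a step is zero, or two paired steps have the same sign, a contributing $j$ satisfies three independent linear equations. These terms total $O(1/n)$.

In the remaining terms the two pairs have sums $\ell$ and $-\ell$. The weight is $4$ for $\ell=0$ and $1$ for each of $\ell=\pm L$. The pairs of steps are $\{|\ell|+s,-s\}$ and $\{t,-|\ell|-t\}$ with $s,t\ge1$. For given $\ell$ there are twelve ways to choose $\pi$ and order its pairs. In four of them the signs alternate, and $D=|\ell|+\max(s,t)$. In the other eight, $D=|\ell|+s+t$. For $y\ge0$,
\[
\int_0^\infty\!\!\int_0^\infty\big[4(1-y-\max(s,t))_++8(1-y-s-t)_+\big]\,ds\,dt=\tfrac83\Delta(y)^3.
\]
Taking $y=0$ with weight $4$ and $y=\tau$ with weight $2$ gives the first formula.

\vskip2pt
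\noindent\textbf{Sixth moment of $Z_{H,\tau}$:} With $a_7=a_1$,
\[
\frac1n\E\Tr H_n^6=\frac1{n^4}\sum_{a_1,\dots,a_6=1}^n\sum_\pi\prod_{\{k,l\}\in\pi}c(a_k+a_{k+1}-a_l-a_{l+1}).
\]
The only linear relation among the forms $a_k+a_{k+1}$ is that their alternating sum is zero. So the three arguments of $c$ are linearly independent, and $\pi$ contributes $O(1/n)$, unless each pair has one odd and one even element. Six pairings remain.

For $(12)(34)(56)$ the summand is $c(a_1-a_3)c(a_3-a_5)c(a_5-a_1)$. It equals $8$ if the three indices agree, $2$ if two agree and the third differs by $\pm L$, and $0$ otherwise. This pairing and its one other rotation each contribute $8+12\Delta(\tau)$.

For $(12)(36)(45)$ the summand is $c(u)c(v)c(v-u)$, with $u=a_1-a_3$ and $v=a_4-a_6$. It equals $8$ at $(u,v)=(0,0)$, $2$ at $\pm(L,0)$, $\pm(0,L)$, $\pm(L,L)$, and $0$ otherwise. This pairing and its two other rotations each contribute $8+8\Delta(\tau)+4\Delta(\tau)^2$.

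For $(14)(25)(36)$ the summand is $c(u-v)c(v-w)c(w-u)$, with $u=a_1-a_4$, $v=a_5-a_2$ and $w=a_3-a_6$. It contributes $8J(0)+12J(\tau)=4+12J(\tau)$.

Adding these gives the second formula. Finally, $J'(\tau)=\int_0^1[\Delta(\tau+s)^2-\Delta(\tau-s)^2]\,ds<0$ for $0<\tau<2$, and the monotonicity follows.
\end{proof}

Both remaining proofs use the following cancellation rule. Let $s,s',Z\ge0$ have finite moments of every order $a\in(0,1)$, with $Z$ independent of $s$ and $s'$ and not almost surely zero. Then
\begin{equation}\label{eq:cancel}
sZ\overset d=s'Z\quad\text{implies}\quad s\overset d=s'.
\end{equation}
Indeed, $\E s^a=\E(s')^a$ for $0<a<1$, and a Mellin transform on an interval determines a finite measure on $(0,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:window}: conclusion]
The variable $|\sin(U/2)|^{-1}$ has finite moments of order less than one and infinite variance. So the laws \eqref{eq:winlaw} have infinite variance. By \eqref{eq:cancel}, each of them determines the law of $|Z_{A,\tau}|$, and hence, by Lemma \ref{lem:mom}, the value $\tau\in[0,\tau_A]$. For a constant window $m$, the LSD has variance $2m+1$. All these laws are therefore distinct.

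Every subsequence of $\{m_n\}$ has a further subsequence that is either constant, or tends to infinity with $\min(2m_n/n,\tau_A)$ convergent. If the ESD converges in probability, all such subsequences give the same law. So they all have the same constant value, or they all tend to infinity with the same $\tau$. This is the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
Symmetry, the moment formula and unbounded support follow from Result \ref{res:BDJ} and the independence of $U$ and $Z_A$. By \eqref{eq:cancel} with $Z=|Z_A|$, the distribution $\cL_{A,f}$ determines the law of $f(U)$. Finally, $Z_T$ has a density by \cite{SV}. So, given $U$, the variable $\sqrt{f(U)}Z_T$ is absolutely continuous if $f(U)>0$, and is zero otherwise.
\end{proof}

\end{document}
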